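# Min-Max Optimization Against Arbitrary Bounded Adversaries: A Convergent Algorithm and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a first-order algorithm for nonconvex-nonconcave min-max optimization that converges whatever procedure the max-player runs. It returns a point and a list of max-player actions. The list certifies that the point is approximately stationary for the worst-case loss unless a better action is found, and the max-player fails to find one. If the max-player misses the true maximum by at most $\Gamma$, accuracy $\varepsilon$ takes $2^{O(\Gamma/\varepsilon)}$ calls to it, times a polynomial that does not depend on the dimension. The algorithm need not know $\Gamma$, which may be as large as the range of the loss. We prove that $2^{\Omega(\Gamma/\varepsilon)}$ calls are necessary, even against a deterministic max-player with no memory. For any fixed accuracy and smoothness parameters, we also obtain a polynomial-time algorithm whose output withstands every program, including programs that see its whole execution and run polynomially longer.

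## 1 Introduction

We study $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y)$ for losses that are smooth but nonconvex in $x$ and have no usable structure in $y$. Such losses arise in GANs (Goodfellow et al., 2014) and in adversarial training (Madry et al., 2018). There the inner maximum is intractable, and it is handed to a heuristic such as ADAM, projected ascent with restarts, or a discrete search. These heuristics have no approximation guarantee, and their output can be discontinuous in $x$.

Mangoubi & Vishnoi (2021) and Keswani et al. (2020) proposed making the max-player's computational limits part of the solution concept. Their max-player follows greedy paths from its current action, and they find the resulting equilibria in polynomial time. Such an equilibrium says nothing about other efficient max-players, and one random restart may break it. Keswani et al. close by suggesting that computational restrictions on the players should lead to convergent algorithms more widely. This raises a basic question: can one optimize against a max-player about which nothing is known except that it is an algorithm, and at what cost?

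**Our contributions.** We answer this question for first-order optimality, up to a polynomial factor and the constant in the exponent. In our solution concept the min-player exhibits a point $x^\star$ and a finite pool $M\subseteq\mathcal Y$ such that $x^\star$ is approximately stationary for $\max_{y\in M}f(\cdot,y)$. The max-player then tries to beat the pool at $x^\star$. If no action does so, $x^\star$ is approximately stationary for the true worst-case loss. We ask that the max-player *find* no such action.

1. We give a deterministic algorithm that reaches such an equilibrium from any starting point, against any max-player (Theorem 2.3). It makes $\mathrm{poly}\cdot2^{O(\Gamma/\varepsilon)}$ calls, independently of the dimension. Here $\Gamma$ is the most by which later replies of the max-player beat its earlier ones. It is at most the max-player's error relative to the global maximum, and it can be much smaller.
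2. We show that every randomized algorithm needs $2^{\Omega(\Gamma/\varepsilon)}$ calls, already in dimension $O((\Gamma/\varepsilon)^3)$ (Theorem 2.4). Hence no $\mathrm{poly}(d,1/\varepsilon)$ guarantee is possible for this solution concept.
3. For fixed parameters, we compute in polynomial time a certificate that no program can refute, even with polynomially more time than was spent computing it (Theorem 2.5).

**Related work**

*Inexact maximization.* Jin et al. (2020) analyze gradient descent with a $\Gamma$-accurate maximization oracle, using the Moreau envelope as in Davis & Drusvyatskiy (2019). Their bound on the squared gradient of the envelope has an additive term of order $L\Gamma$, where $L$ is the smoothness constant. In our units it applies when $\varepsilon\gtrsim\Gamma$. Our results describe the range $\varepsilon\ll\Gamma$.

*Restricted max-players.* Besides greedy paths, one can restrict the max-player to algorithms whose output is smooth in $x$ (Fiez et al., 2022). For general losses, their smoothness bounds grow exponentially with the number of ascent steps. Oliehoek et al. (2018) define resource-bounded Nash equilibria, which are mixed strategies that given best-response heuristics cannot improve. Our definition shares that viewpoint, but our min-player is pure and is locally optimal against all deviations.

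*Pools of responses.* Collecting the max-player's replies is the classical exchange, or cutting-set, method (Blankenship & Falk, 1976; Mutapcic & Boyd, 2009). Its general termination proof is a compactness or packing argument, and the resulting bound is exponential in the dimension. Our contribution is a rule for where to query that removes the dimension without assuming convexity.

*Lower bounds.* Finding a first-order stationary pair $(x,y)$ under constraints takes exponentially many queries (Daskalakis et al., 2021; Bernasconi et al., 2026). That is a different problem, and we do not use those results. Our construction combines the gated chains of Carmon et al. (2020) with hidden random directions (Woodworth & Srebro, 2016), arranged along a depth-first traversal of a tree. Such traversals also appear in lower bounds for swap regret (Dagan et al., 2024; Peng & Rubinstein, 2024).

*Adversaries stronger than the algorithm.* Dwork & Tankala (2025) fool distinguishers larger than their simulator by raising the distinguisher's budget at each step of an iteration. Theorem 2.5 combines this device with universal search (Levin, 1973) and Theorem 2.3.

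## 2 Theoretical Results

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, let $\mathcal Y$ be any set, and let $f:\mathcal X\times\mathcal Y\to[0,b]$. For every $y$ we assume that $\nabla_xf(\cdot,y)$ is $L$-Lipschitz and has norm at most $G$. When $\mathcal X=\mathbb R^d$, the last condition holds automatically with $G=\sqrt{2Lb}$. All norms are Euclidean. We have exact oracles for $f$, for $\nabla_xf$ and for projection onto $\mathcal X$. We are given an initial pair $(x_0,y_0)$ and an accuracy $0<\varepsilon\le b$.

For a nonempty $M\subseteq\mathcal Y$, define
$$V_M(x)=\sup_{y\in M}f(x,y),\qquad E_M(x)=\min_{z\in\mathcal X}\big\{V_M(z)+L\|z-x\|^2\big\}.$$
Thus $V_{\mathcal Y}$ is the worst-case loss and $E_M$ is the Moreau envelope of $V_M$. The minimization is $L$-strongly convex, and its solution is the *proximal point* of $x$. A *pool* is a finite nonempty subset of $\mathcal Y$.

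An *adversary* is any procedure that receives a *query* $(x,M)$ and replies with some $y\in\mathcal Y$. It may be randomized, and it may use the entire history.

Algorithm 1 sketches our method, and Appendix A gives it in full.

---

**Algorithm 1** Min-max optimization against an arbitrary adversary (informal)

Keep every reply of the adversary in a pool $M$. Repeatedly call Raise on the point with the smallest $E_M$ among $x_0$ and the accepted points.

**Raise**$(x)$: let $p_0$ be the proximal point of $x$. Until $E_M(x)$ has risen by a fixed fraction of $\varepsilon$, repeat the first case that applied at the start of the call.

- *If $p_0$ is close to $x$:* query the adversary at the current proximal point. If it does not beat the pool, **output** this point and the pool.
- *If $E_M(x)$ is below the last accepted value by a margin:* query in the same way. If the adversary does not beat the pool, **accept** the point and leave the recursion.
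- *Otherwise:* call Raise$(p_0)$.

---

**Intuition for the algorithm.** With exact maximization, the value observed at a point is final, so descent must end. With a heuristic, every observed value is only a lower bound. A reply found later can show that an earlier step made no progress, and an algorithm that keeps descending from its latest iterate can be led on a very long walk. Our algorithm instead goes back and revises any step whose starting value has been shown to be too low. Each revision is paid for by an increase in a bounded quantity.

### 2.1 Convergence guarantees

**Definition 2.1.** A point $x\in\mathcal X$ and a pool $M$ form an *$\varepsilon$-certificate* if $V_M(x)\le E_M(x)+\varepsilon$, that is, if
$$V_M(z)\ \ge\ V_M(x)-\varepsilon-L\|z-x\|^2\qquad\text{for all }z\in\mathcal X.\tag{1}$$
An action $y$ *refutes* $(x,M)$ if $f(x,y)>V_M(x)+\varepsilon$. An *$\varepsilon$-equilibrium* against an adversary is an $\varepsilon$-certificate that is not refuted by the adversary's reply to it.

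**Definition 2.2.** Consider a run in which the $s$-th query is made at $x_s$ and receives the reply $y_s$. Its *hindsight error* is
$$\Gamma=\sup_{s\ge1}\Big[\sup_{t\ge0}f(x_s,y_t)-\max_{0\le t\le s}f(x_s,y_t)\Big].$$

We always have $\Gamma\le b$. If every reply is within $\Gamma_0$ of the global maximum, then $\Gamma\le\Gamma_0$. The hindsight error measures how much better attacks transferred from other models are than direct attacks. This is a familiar symptom of gradient masking (Athalye et al., 2018).

**Theorem 2.3 (Main result).** *Against every adversary, Algorithm 2 halts and outputs an $\varepsilon$-equilibrium $(x^\star,M)$ with*
$$V_M(x^\star)\le V_M(x_0)+\varepsilon.\tag{2}$$
*The number of queries is at most*
$$O\Big(\frac{b^3}{\varepsilon^3}\Big(1+\frac{G^2}{L\varepsilon}\Big)\Big)\cdot2^{O(\Gamma/\varepsilon)},\tag{3}$$
*where $\Gamma$ is the hindsight error of the run. The number of function evaluations, gradient evaluations and projections is polynomial in (3).*

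When $\mathcal X=\mathbb R^d$, one could reach a worthless equilibrium by letting both players climb. Inequality (2) rules this out.

The exponential factor in (3) cannot be avoided.

**Theorem 2.4 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds for all $L,\varepsilon>0$, all $\Gamma\ge C\varepsilon$ and all $d\ge C(\Gamma/\varepsilon)^3$. Consider any randomized algorithm that makes fewer than $2^{c\Gamma/\varepsilon}$ calls in total to $f$, $\nabla_xf$ and the adversary. There is an instance on which it outputs an $\varepsilon$-equilibrium with probability at most $1/10$. In this instance:*

- *$\mathcal X$ is a ball in $\mathbb R^d$ and $\mathcal Y=\{0,1\}^d$;*
- *$f$ takes values in $[0,\Gamma]$, so every reply is within $\Gamma$ of the global maximum;*
- *$\nabla_xf(\cdot,y)$ is $L$-Lipschitz, with norm at most $C\sqrt{L\Gamma}$;*
- *the adversary's reply is a deterministic function of $x$ alone.*

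For the last result, take $\mathcal Y=\mathbb R^d$ with $d\ge2$. A *program* is a randomized real-RAM program with finite code and unit-cost access to our oracles. Fix a standard enumeration $\Pi_1,\Pi_2,\dots$ of all programs.

**Theorem 2.5 (All efficient adversaries).** *Fix $b,G,L,\varepsilon,\delta>0$ and $c\ge1$. There is a randomized algorithm that runs in time $d^{O(1)}$, always outputs an $\varepsilon$-certificate satisfying (2), and has the following property. Let $T$ be the time it has used. For every $f$ as above and every $i\le d$, the probability that $\Pi_i$, given the complete record of the run, refutes the output within $T^c$ steps is at most $\delta$.*

Every fixed program is therefore covered in all large dimensions. The exponent of the running time depends on the fixed parameters and is very large.

**Comparison to notions of local optimality.** The following is proved in Appendix E.

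**Proposition 2.6.** *(a) Let $(x,M)$ be an $\varepsilon$-certificate, and suppose that $\mathcal Y'\supseteq M$ contains no refutation of it. Then $\|\nabla E_{\mathcal Y'}(x)\|\le4\sqrt{L\varepsilon}$.*

*(b) Every global minimizer of $V_{\mathcal Y}$ has an $\varepsilon$-certificate that no action refutes.*

By (a), an equilibrium against an exact maximizer is approximately stationary in the sense of Jin et al. (2020). Against a bounded adversary, the same holds for the game restricted to the actions that have been found. By (b), the definition never excludes a global min-max point.

Keswani et al. (2020) test deviations drawn from a proposal distribution, and they discard the responses to rejected proposals. A discarded response may be better at $x^\star$ than the action they output. In Definition 2.1, inequality (1) covers all deviations, and every action used to deter a deviation also counts against $x^\star$. Their proposals may be long steps, about which (1) says little, so neither definition implies the other.

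## 3 Key Ideas in the Proof

Let $\theta$ be a small constant multiple of $\varepsilon$.

**Step 1: A descent step stays valid until its starting value rises.** Suppose the proximal point $p_0$ of $x$ is far from $x$. New replies can change $V_M(x)$ and $V_M(p_0)$ a great deal. By strong convexity, however, they cannot move the proximal point much without raising $E_M(x)$. So as long as $E_M(x)$ has risen by less than $\theta$, the value $E_M(p_0)$ stays at least $\theta$ below the original $E_M(x)$ (Proposition B.1).

**Step 2: The recursion is a binary counter.** Measure values in units of $\theta$. A call that starts at level $n$ makes subcalls at increasing levels below $n$. Its cost therefore obeys, roughly, $T_n\le\sum_{i<n}T_i$, which gives $T_n=O(2^n)$ (Proposition B.3).

**Step 3: Only $O(1+\Gamma/\varepsilon)$ levels are in use.** The recursion stops just below the last accepted value, and the value of the last accepted point can rise by only about $\Gamma$. Each acceptance lowers this window by $\theta$ (Lemma B.4).

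**Step 4: The counter is unavoidable.** We construct smooth functions $h_1\le\dots\le h_{2^k}$ with range $O(k)$, one for each leaf of a binary tree of depth $k$. The function $h_j$ slopes down along the path to leaf $j$. Subtrees to the left of this path have been filled in, and subtrees to the right are valleys in unknown directions. The adversary replies with the next function in the sequence. Every equilibrium must reach the last leaf, and each call reveals at most one new leaf (Appendix C).

## 4 Conclusion

Min-max optimization can be made to converge against any max-player, at a rate independent of the dimension, to a point that the max-player cannot show to be non-stationary. The cost is exponential in the ratio of the max-player's hindsight error to the target accuracy, and this is necessary. Our guarantee for the min-player is first-order. The algorithm uses exact oracles and stores all replies, and we make no claim about its practical speed. It would be useful to find natural classes of losses on which the exponential factor disappears.

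## A The Full Algorithm

**Setting parameters.** We have not optimized the constants. Let
$$\sigma=\frac\varepsilon8,\qquad\theta=\frac\sigma{128},\qquad\kappa=\min\Big\{\frac\theta2,\ \frac{L\theta^2}{288G^2}\Big\},\qquad B=\frac b\theta .$$

**The convex subroutine.** Write $Q(z)=V_M(z)+L\|z-x\|^2$. The deterministic subroutine $\mathrm{Prox}(x,M)$ returns a point $p\in\mathcal X$ and its *value* $e=Q(p)$, where
$$e\le E_M(x)+\kappa/2\qquad\text{and}\qquad e\le V_M(x).\tag{4}$$
In particular $e\in[0,b]$. The second inequality also gives $L\|p-x\|^2\le V_M(x)-V_M(p)\le G\|p-x\|$, so $\|p-x\|\le G/L$.

To implement Prox, run projected subgradient descent on $Q$ from $z_1=x$, with steps $\eta_t=2/(L(t+1))$. Since
$$\|z_{t+1}-x\|\le|1-2L\eta_t|\,\|z_t-x\|+\eta_tG,$$
the iterates stay within $G/L$ of $x$, where the subgradients used have norm at most $3G$. After $t$ steps, a weighted average of the iterates has error at most $2(3G)^2/(L(t+1))$ (Lacoste-Julien et al., 2012). Return the better of this average and $x$. This takes $O(1+G^2/(L\kappa))$ steps, each with $O(|M|)$ oracle calls.

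---

**Algorithm 2** (formal version)

**Global variables:** $M\leftarrow\{y_0\}$, $\ S\leftarrow\{x_0\}$, $\ \lambda\leftarrow b$.

**Main loop:** repeatedly choose $x\in S$ for which $\mathrm{Prox}(x,M)$ has the smallest value, and call $\mathrm{Raise}(x)$.

**Raise**$(x)$:

1. Set $(p_0,e_0)\leftarrow\mathrm{Prox}(x,M)$ and $(p,e)\leftarrow(p_0,e_0)$.
2. The call is *stationary* if $L\|p_0-x\|^2\le\sigma$. Otherwise it is *low* if $e_0\le\lambda$, and *inner* if $e_0>\lambda$.
3. While $e<e_0+\theta$:
   - If the call is inner, run $\mathrm{Raise}(p_0)$.
   - Otherwise, send the query $(p,M)$ to the adversary and receive $y$.
     - If $f(p,y)>V_M(p)+\theta$, add $y$ to $M$.
     - Else, if the call is stationary, **output** $(p,M)$ and halt.
     - Else **accept** $p$: set $\lambda\leftarrow V_M(p)-2\theta$, then add $p$ to $S$ and $y$ to $M$, abandon all pending calls, and return to the main loop.
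   - Set $(p,e)\leftarrow\mathrm{Prox}(x,M)$.

---

We call $e_0$ the *starting value* of a call. Calls made by the main loop are *root calls*.

## B Main Result

**Proposition B.1.** *Let $M\subseteq M'$ be pools, let $(p,e)=\mathrm{Prox}(x,M)$, and let $(p',e')=\mathrm{Prox}(x,M')$.*

*(a) $e'\ge e-\kappa+\frac L4\|p'-p\|^2$.*

*(b) $V_M(p)-E_M(p)\le\kappa+4L\|p-x\|^2$.*

*(c) If $V_{M'}(p)>V_M(p)+\theta$, then $e'\ge e+\kappa$.*

*(d) If $e'<e+\theta$, then $L\|p'-p\|^2\le\sigma/16$. If also $L\|p-x\|^2>\sigma$, then the value of $\mathrm{Prox}(p,M')$ is at most $e-\theta$.*

*Proof.* Let $Q\le Q'$ be the objectives for $M$ and $M'$. By (4) and strong convexity, every $z\in\mathcal X$ satisfies
$$e-\tfrac\kappa2\le Q\big(\tfrac{z+p}2\big)\le\tfrac12Q(z)+\tfrac12e-\tfrac L8\|z-p\|^2 .$$
Therefore
$$Q(z)\ge e-\kappa+\tfrac L4\|z-p\|^2.\tag{5}$$

(a) Take $z=p'$ in (5) and use $e'=Q'(p')\ge Q(p')$.

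(b) Expanding $\|z-x\|^2$ around $p$ in (5) gives
$$V_M(z)+L\|z-p\|^2\ge V_M(p)-\kappa+\tfrac L4\|z-p\|^2-2L\|z-p\|\,\|p-x\|.$$
The right side is at least $V_M(p)-\kappa-4L\|p-x\|^2$. Now minimize over $z$.

(c) Both $p$ and $p'$ lie within $G/L$ of $x$, where $Q'$ is $3G$-Lipschitz. Also $Q'(p)>e+\theta$. If $\|p'-p\|\le\theta/(6G)$, then $e'\ge e+\theta/2\ge e+\kappa$. Otherwise (a) gives $e'\ge e-\kappa+L\theta^2/(144G^2)\ge e+\kappa$.

(d) By (a), $L\|p'-p\|^2\le4(\theta+\kappa)\le8\theta=\sigma/16$. Now let $r=\|p-x\|$ and suppose $Lr^2>\sigma$. Then $\|p'-p\|\le r/4$ and $\|p'-x\|\ge3r/4$. Hence
$$E_{M'}(p)\le V_{M'}(p')+L\|p'-p\|^2=e'-L\|p'-x\|^2+L\|p'-p\|^2\le e+\theta-\tfrac12Lr^2\le e-63\theta .$$
By (4), the value of $\mathrm{Prox}(p,M')$ exceeds $E_{M'}(p)$ by at most $\kappa/2$. $\square$

At the start of each pass through the while loop, $(p,e)=\mathrm{Prox}(x,M)$ for the current pool, and $e<e_0+\theta$. So part (d) always applies to the pairs $(p_0,e_0)$ and $(p,e)$. In particular:

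$(\ast)$ Each subcall of an inner call with starting value $e_0$ has starting value at most $e_0-\theta$.

**Proposition B.2.** *Every query made by a stationary call is an $\varepsilon$-certificate satisfying (2).*

*Proof.* Let $(p,M)$ be the query. By Proposition B.1(d),
$$\sqrt L\,\|p-x\|\le\sqrt L\,\|p_0-x\|+\sqrt L\,\|p-p_0\|\le\tfrac54\sqrt\sigma .$$
Part (b) then gives $V_M(p)-E_M(p)\le\kappa+25\varepsilon/32\le\varepsilon$.

Next, $V_M(p)\le e<e_0+\theta$. By $(\ast)$, $e_0$ is at most the starting value of the enclosing root call. Let $M^-\subseteq M$ be the pool when that call began. By the choice made in the main loop and by (4), its starting value is at most $V_{M^-}(x_0)\le V_M(x_0)$. This proves (2). $\square$

The threshold $\lambda$ is constant during a root call, since an acceptance ends the call. Define the *level* of a call to be $\max\{0,\lceil(e_0-\lambda)/\theta\rceil\}$.

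**Proposition B.3.** *A call of level $n$ makes at most $2^nB\lceil\theta/\kappa\rceil$ queries, including those made by its subcalls.*

*Proof.* Say that a call is *terminal* if it is not inner. In a terminal call, each query either causes a halt or an acceptance, or raises $e$ by at least $\kappa$ (Proposition B.1(c)). So a terminal call makes at most $\lceil\theta/\kappa\rceil$ queries. Every call of level $0$ is terminal.

We show by induction that the recursion tree of a call of level $n\ge1$ contains at most $2^{n-1}B$ terminal calls. This is clear if the call is itself terminal, so suppose it is inner.

All its subcalls have the same argument $p_0$. A subcall returns only when the value of $\mathrm{Prox}(p_0,M)$ exceeds its starting value by at least $\theta$. Since Prox is deterministic, that value is the starting value of the next subcall. So the starting values of the subcalls increase in steps of at least $\theta$. By $(\ast)$, they lie in $[0,e_0-\theta]$.

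It follows that all subcalls have level less than $n$. There is at most one at each level $1,\dots,n-1$, and there are at most $B$ at level $0$. The number of terminal calls is therefore at most
$$B+\sum_{i=1}^{n-1}2^{i-1}B=2^{n-1}B.\qquad\square$$

**Lemma B.4.** *There are $O(B^2)$ root calls, and each has level at most $\Gamma/\theta+4$.*

*Proof.* At an acceptance we have $0\le e_0\le\lambda$ and $V_M(p)\le e<\lambda+\theta$. So an acceptance requires $\lambda\ge0$, and it lowers $\lambda$ by more than $\theta$. Hence there are at most $B+1$ acceptances, and $|S|\le B+2$.

Suppose a root call at $x$ with starting value $e_0$ returns normally. By Proposition B.1(a), every later value of $\mathrm{Prox}(x,\cdot)$ is at least $e_0+\theta-\kappa\ge e_0+\theta/2$. This can happen at most $2B$ times for each $x\in S$. Every other root call ends in an acceptance or a halt. This proves the first claim.

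Before the first acceptance $\lambda=b$, so all calls have level $0$. Afterwards, let $\bar p$ be the last accepted point. Just after the reply at $\bar p$ was added to the pool, we had $V_M(\bar p)\le\lambda+3\theta$. The pool consists of $y_0$ and all replies so far. So by Definition 2.2, every later pool satisfies $V_M(\bar p)\le\lambda+3\theta+\Gamma$.

Since $\bar p\in S$, the choice made in the main loop and (4) bound the starting value of the root call by the same quantity. Its level is thus at most $\lceil\Gamma/\theta\rceil+3$. $\square$

*Proof of Theorem 2.3.* Since $\Gamma\le b$, Proposition B.3 and Lemma B.4 show that the algorithm halts. It makes $O(B^3\lceil\theta/\kappa\rceil)\cdot2^{\Gamma/\theta}$ queries. This is (3), because $\theta=\varepsilon/1024$ and $\theta/\kappa=O(1+G^2/(L\varepsilon))$.

The algorithm halts only at a query of a stationary call whose reply satisfies $f(p,y)\le V_M(p)+\theta$. By Proposition B.2, this query is an $\varepsilon$-equilibrium satisfying (2).

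Finally, the recursion has depth at most $B+1$ by $(\ast)$, and each terminal call makes a query. So the number of calls to Prox is polynomial in (3). The same holds for the size of the pool and for the number of steps within each call to Prox. $\square$

## C The Lower Bound

We first build an instance with constant smoothness and constant accuracy. We rescale it at the end.

**The tree.** Take the complete binary tree of depth $k\ge1$, and number its leaves $1,\dots,K=2^k$ from left to right. By a *node* we mean a vertex other than the root, so there are fewer than $2K$ nodes. Let $u^-$ be the parent of $u$, and let $I(u)$ be the interval of leaves in the subtree of $u$. At *stage* $j\in\{1,\dots,K\}$, the node $u$ is

- *open* if $j<\min I(u)$,
- *current* if $j\in I(u)$,
- *closed* if $j>\max I(u)$.

**The functions.** Fix a smooth nondecreasing $s:\mathbb R\to[0,1]$ with $s=0$ on $(-\infty,1]$ and $s=1$ on $[2,\infty)$. Fix a smooth $g$ with $-3\le g'\le0$, such that $g'=-3$ on $[-1,2]$, $g'=0$ outside $[-2,3]$, and $g(3)=0$. Then $0\le g\le15$, and
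$$z+g'(z)\le-1\qquad\text{for all }z\le2.\tag{6}$$
Define
$$\varphi_{u,j}=\begin{cases}-30s&\text{if $u$ is open at stage }j,\\ g-30s&\text{if $u$ is current at stage }j,\\ 15&\text{if $u$ is closed at stage }j,\end{cases}
\qquad H_j(z)=\sum_us(z_{u^-})\,\varphi_{u,j}(z_u).$$
Here $z$ has one coordinate per node, and $s(z_{u^-})$ is read as $1$ when $u^-$ is the root. The functions $\varphi_{u,j}$ take values in $[-30,15]$ and are nondecreasing in $j$. Hence $H_1\le\dots\le H_K$.

The partial derivatives are
$$\partial_uH_j(z)=s(z_{u^-})\,\varphi_{u,j}'(z_u)+s'(z_u)\sum_{v:\,v^-=u}\varphi_{v,j}(z_v).\tag{7}$$
Each variable occurs in at most three terms of $H_j$. So all first and second partial derivatives are bounded by an absolute constant $C_0\ge1$.

**Setting parameters.** Let
$$R=\lceil\sqrt{6C_0k}\,\rceil+1,\qquad\mu=\frac1{12C_0R^2},\qquad L_0=1+8C_0,\qquad\varepsilon_0=\frac1{50L_0}.$$

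**The instance.** Let $\mathcal X$ be the ball of radius $R$ about the origin in $\mathbb R^d$. Choose a unit vector $w_u$ for each node and a label $a_j\in\{0,1\}^d$ for each stage. Call this choice *good* if the labels are distinct and $|\langle w_u,w_v\rangle|\le\mu$ for all $u\ne v$. With $z_u=\langle w_u,x\rangle$, put
$$h_j(x)=\tfrac12\|x\|^2+H_j(z)+180R^2 .$$
Set $f(x,a_j)=h_j(x)$, and set $f(x,y)=0$ when $y$ is not a label. The initial pair is $(0,0^d)$.

A node $u$ is *active* at $x$ if $z_u>1$. Let
$$\pi(x)=\max\{\min I(u):u\text{ is active at }x\},$$
with $\pi(x)=0$ if no node is active. The adversary replies to $x$ with the label of stage $\min\{\pi(x)+1,K\}$.

**Proposition C.1.** *For a good choice and every $x\in\mathcal X$, at most $6R^2$ of the derivatives (7) are nonzero. Moreover,*
$$0\le h_j(x)\le361R^2,\qquad\|\nabla h_j(x)\|\le5C_0R,\qquad\|\nabla^2h_j(x)\|\le L_0 .$$

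*Proof.* Suppose that some $m=2R^2$ nodes are active. Summing over them and using $m\mu\le1$ gives
$$m<\Big\langle\sum_uw_u,\,x\Big\rangle\le R\sqrt{m+m^2\mu}\le R\sqrt{2m}=m,$$
a contradiction. So fewer than $2R^2$ nodes are active.

Let $U$ consist of the active nodes, their children and the children of the root. Then $|U|\le6R^2$. If $u^-$ is neither active nor the root, the term of $H_j$ indexed by $u$ vanishes at $z$, together with its first and second derivatives. So only terms and coordinates in $U$ contribute. This proves the first claim. It also gives $|H_j(z)|\le180R^2$, and hence the bounds on $h_j$.

The matrix $W$ with rows $w_u$, $u\in U$, satisfies $\|W\|^2\le1+|U|\mu\le2$. Therefore $\|\nabla h_j\|\le R+\sqrt2\,C_0\sqrt{|U|}\le5C_0R$. Each row of the symmetric matrix $\nabla^2H_j$ has at most four nonzero entries, so its norm is at most $4C_0$. Hence $\|\nabla^2h_j\|\le1+8C_0$. $\square$

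**Proposition C.2.** *For a good choice, let $x\in\mathcal X$ and $\pi(x)<j\le K$. Then some $x'\in\mathcal X$ satisfies*
$$h_j(x')+L_0\|x'-x\|^2\le h_j(x)-\frac1{24L_0}.$$

*Proof.* Since $\pi(x)<j$, leaf $j$ is inactive, and so is every node that is open at stage $j$. We will find a unit vector $\xi$ with $x+\xi\in\mathcal X$ and $\langle\nabla h_j(x),\xi\rangle\le-\frac12$. Recall that
$$\nabla h_j(x)=x+\sum_u\partial_uH_j(z)\,w_u .$$

*Case 1: $\|x\|\le R-1$.* Let $u$ be the first node on the path from the root to leaf $j$ with $z_u<2$. It exists because leaf $j$ is inactive. Then $u$ is current and $s(z_{u^-})=1$. The sum in (7) is at most $30$, so
$$\partial_uH_j(z)\le g'(z_u)-30s'(z_u)+30s'(z_u)=g'(z_u).$$
By (6) and Proposition C.1,
$$\langle\nabla h_j(x),w_u\rangle\le z_u+g'(z_u)+6R^2C_0\mu\le-\tfrac12 .$$
Take $\xi=w_u$.

*Case 2: $\|x\|>R-1$.* We bound each term of $\sum_uz_u\,\partial_uH_j(z)$ from below.

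- An open node is inactive, so $\partial_uH_j(z)=0$.
- For a closed node, $\varphi_{u,j}'=0$ and its children, if any, are closed. So $\partial_uH_j(z)$ is $0$ or $30s'(z_u)$, and $z_u\,\partial_uH_j(z)\ge0$.
- For each of the $k$ current nodes, $\partial_uH_j(z)$ vanishes unless $z_u\in[-2,3]$. So $z_u\,\partial_uH_j(z)\ge-3C_0$.

Since $\|x\|^2>6C_0k$, we get $\langle\nabla h_j(x),x\rangle\ge\|x\|^2-3C_0k\ge\frac12\|x\|^2$. As $\|x\|\ge1$, we may take $\xi=-x/\|x\|$.

In both cases let $x'=x+\alpha\xi$ with $\alpha=1/(6L_0)$. Smoothness gives
$$h_j(x')+L_0\alpha^2\le h_j(x)-\tfrac\alpha2+\tfrac32L_0\alpha^2=h_j(x)-\frac1{24L_0}.\qquad\square$$

**Lemma C.3.** *For a good choice and $L=L_0$, every $\varepsilon_0$-equilibrium $(x,M)$ has $\pi(x)=K$.*

*Proof.* Suppose $\pi(x)<K$. Let $j$ be the largest of $\pi(x)+1$ and the stages whose labels lie in $M$. Since $0\le h_1\le\dots\le h_K$, we have $V_M\le h_j$ on $\mathcal X$. Proposition C.2 then gives $E_M(x)\le h_j(x)-1/(24L_0)$.

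Either $a_j\in M$, or $a_j$ is the adversary's reply, which does not refute $(x,M)$. In both cases $h_j(x)\le V_M(x)+\varepsilon_0$. Hence
$$V_M(x)-E_M(x)\ge\frac1{24L_0}-\varepsilon_0>\varepsilon_0,$$
which contradicts (1). $\square$

**Lemma C.4.** *There is an absolute constant $C_1$ such that the following holds when $d\ge C_1k^3$. For every randomized algorithm making fewer than $K$ calls, there is a good choice on which its output $x^\star$ has $\pi(x^\star)=K$ with probability at most $1/10$.*

*Proof.* Draw all vectors and labels independently and uniformly. For a uniform unit vector $w$, a fixed unit vector $v$ and $\tau>0$, we have $\Pr[\langle w,v\rangle\ge\tau]\le e^{-d\tau^2/2}$ (Ball, 1997, Lemma 2.2). So the choice fails to be good with probability at most
$$4K^2e^{-d\mu^2/2}+K^22^{-d}.\tag{8}$$

We may suppose that the $t$-th call names a pair $(x_t,y_t)$ and receives $f(x_t,y_t)$, $\nabla_xf(x_t,y_t)$ and the adversary's reply to $x_t$. We count the output point as one more call, so that $t\le K$ throughout. Call the $t$-th call *tame* if $\pi(x_t)<t$ and $y_t\notin\{a_t,\dots,a_K\}$.

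Define a *truncated oracle* as follows. At the $t$-th call it recognizes only the labels $a_1,\dots,a_{t-1}$, choosing the first match if there are several. It also omits every node with $\min I(u)\ge t$ from $H_j$ and from $\pi$. The parent of a retained node is retained or is the root. So the answer depends only on $a_1,\dots,a_t$ and on the vectors $w_u$ with $\min I(u)<t$.

For a good choice and a tame call, the truncated answer equals the true answer. Indeed, each omitted node is inactive and is open at every stage $j<t$. Its term and the gradient of its term therefore vanish, and it does not affect $\pi$.

Run the algorithm against the truncated oracle. Its $t$-th call is independent of $a_t,\dots,a_K$ and of the vectors with $\min I(u)\ge t$. Since $\|x_t\|\le R$, the probability that some call is not tame is at most
$$K\big(2Ke^{-d/(2R^2)}+K2^{-d}\big).\tag{9}$$
We have $R^2=O(k)$ and $1/\mu=O(k)$. So (8) and (9) are both at most $1/20$ when $C_1$ is large enough.

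If the choice is good and all calls are tame, the true run coincides with the truncated run, and its output has $\pi(x^\star)<K$. Conditioned on a good choice, the true run thus has $\pi(x^\star)=K$ with probability at most $1/19$. The lemma follows by averaging. $\square$

*Proof of Theorem 2.4.* Let $r=\sqrt{\varepsilon L_0/(\varepsilon_0L)}$. Replace $f$ by $(\varepsilon/\varepsilon_0)f(x/r,y)$ on the ball of radius $rR$, and rescale the adversary's input in the same way. The $\varepsilon$-equilibria of the new instance, with parameter $L$, correspond exactly to the $\varepsilon_0$-equilibria of the old one, with parameter $L_0$.

By Proposition C.1, the new loss takes values in $[0,C_2k\varepsilon]$ for an absolute constant $C_2$. Its gradient in $x$ is $L$-Lipschitz and has norm $O(\sqrt{Lk\varepsilon})$. Take $k=\lfloor\Gamma/(C_2\varepsilon)\rfloor$ and apply Lemmas C.3 and C.4. $\square$

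## D Extension to All Efficient Adversaries

*Proof of Theorem 2.5.* Let $N$ be the bound (3) with $\Gamma=b$, and let $J\ge N/\delta$ be a power of two. Both are independent of $d$. We fix time bounds $t_1,\dots,t_J$ below.

Run Algorithm 2 against the following adversary. To a query from a low call, it replies $y_0$. To a query from a stationary call, it responds by playing *rounds*, which are numbered consecutively over the whole run. In round $j$ it runs each of $\Pi_1,\dots,\Pi_d$ for $t_j^c$ steps with fresh coins. Each program receives the record of the run as it would stand if the run stopped now and output the pending query.

The round *succeeds* if some program refutes the pending query, and that refutation is then the reply. Otherwise the adversary plays another round on the same query.

Every reply to a stationary call exceeds $V_M(p)+\varepsilon>V_M(p)+\theta$, so Algorithm 2 never reaches its output step. By Theorem 2.3 it makes at most $N$ queries. Consequently the process reaches each of the rounds $1,\dots,J$, and at most $N$ of these rounds succeed.

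Our algorithm draws $j$ uniformly from $\{1,\dots,J\}$, simulates this process up to the start of round $j$, and outputs the pending query. By Proposition B.2, the output is an $\varepsilon$-certificate satisfying (2).

Algorithm 2 itself takes time polynomial in $d$, and round $j$ takes time polynomial in $d$ and $t_j^c$. We can therefore choose $t_1,t_2,\dots,t_J$ in turn, each a fixed power of $d$, so that a run stopping at round $j$ takes time $T\le t_j$. Since $J$ is constant, the running time is $d^{O(1)}$.

Fix $i\le d$. Round $j$, had it been played, would have run $\Pi_i$ on exactly the record of the stopped run, for $t_j^c\ge T^c$ steps. Hence
$$\Pr[\Pi_i\text{ refutes the output within }T^c\text{ steps}]\le\frac1J\sum_{j=1}^J\Pr[\text{round $j$ succeeds}]\le\frac NJ\le\delta.\qquad\square$$

## E Comparison to Stationary and Global Min-Max Points

*Proof of Proposition 2.6.* (a) The hypotheses give
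$$V_{\mathcal Y'}(x)\le V_M(x)+\varepsilon\le E_M(x)+2\varepsilon\le E_{\mathcal Y'}(x)+2\varepsilon .$$
Let $p$ be the proximal point of $x$ for $V_{\mathcal Y'}$. Strong convexity gives $V_{\mathcal Y'}(x)\ge E_{\mathcal Y'}(x)+\frac L2\|x-p\|^2$, so $\|x-p\|\le2\sqrt{\varepsilon/L}$. The claim follows from the standard identity $\nabla E_{\mathcal Y'}(x)=2L(x-p)$ (Davis & Drusvyatskiy, 2019).

(b) Let $x^\star$ minimize $V_{\mathcal Y}$, and let $Z$ be the compact set of points of $\mathcal X$ within $\sqrt{b/L}$ of $x^\star$. Take a finite $\varepsilon/(4G)$-net of $Z$. For each net point, put into $M$ an action that is within $\varepsilon/2$ of the supremum there. Both $V_M$ and $V_{\mathcal Y}$ are $G$-Lipschitz, so $V_M\ge V_{\mathcal Y}-\varepsilon$ on $Z$. In particular, no action refutes $(x^\star,M)$.

For $z\in Z$ we have $V_M(z)\ge V_{\mathcal Y}(x^\star)-\varepsilon\ge V_M(x^\star)-\varepsilon$. For $z\in\mathcal X\setminus Z$ we have $L\|z-x^\star\|^2>b\ge V_M(x^\star)$. So (1) holds in both cases. $\square$
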